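# When One Extra Resource Replaces Information in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An administrator who polices fraud seldom knows who the potential offenders are, what would deter them, or whether those it has deterred are still around. Jalota, Ostrovsky and Pavone showed that when all of this is known, a greedy policy with $R+1$ officers does as well as the optimal policy with $R$. We show that the extra officer can also stand in for the knowledge.

We repeat their game on $n$ locations, with myopic users whose arrivals and departures are unannounced and adversarial. The administrator minimizes harm, which patrols prevent, and observes only the users it cites. The benchmark has $R$ officers, knows every user, and re-optimizes every day. When each user is tied to one location, a polynomial-time policy with $R+1$ officers matches this benchmark in expectation, over any horizon, up to a one-time cost of $O(n\log n)$ offenses per user. For $1\le R\le n/5-1$ this cost is optimal up to the logarithm, and without an extra resource no finite cost is possible.

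One extra officer also suffices when users choose where to offend and the existing force faces arbitrary constraints. Here we assume that a user's fine does not depend on the location, that benefit-to-fine ratios are bounded, and that harm is a user weight times a known location factor. The cost per user is then polynomial in $n$, although the policy need not be computationally efficient. This guarantee fails if fines may vary arbitrarily across locations.

## 1 Introduction

Enforcement agencies have fewer officers than places to watch. Jalota, Ostrovsky and Pavone [1] model the resulting problem as a security game: an administrator announces patrol probabilities, and users commit fraud when the benefit outweighs the expected fine. The optimal strategy is NP-hard to compute, but a greedy strategy with one more officer is at least as good. They present this as an analogue of the theorem of Bulow and Klemperer [2], under which a second-price auction with one more bidder earns at least as much as the optimal auction when values are i.i.d. and regular.

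Much of the force of that theorem comes from the fact that the second-price auction needs no information about the bidders. The greedy strategy of [1] needs the type of every user, so there the extra officer saves only computation. Learning the types through repeated interaction is left as an open direction in [1].

Such learning is hard because successful enforcement erases its own evidence. A deterred user and a user who has left both produce no citations. To tell them apart, the administrator must lower its guard and risk the fraud it was preventing. If it never does so, it wastes officers on people who have gone. Since anyone may leave at any time, this checking never ends, and one would expect its cost to grow with the horizon.

We show that one extra officer pays for all of the checking. What remains is a one-time charge for each user, even against an omniscient administrator who solves the NP-hard problem afresh every day.

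### 1.1 Examples

*Parking.* Commuters use the same lot for months and then graduate or change jobs without notice. A citation records a license plate, but not the patrol rate that would have deterred the driver.

*Illegal dumping.* A hauler may use any of several sites, and patrolling one may push it to another where the damage is greater. Here additional coverage can be harmful. Section 5 treats such displacement.

### 1.2 Our Contributions

A policy has *learning cost* $C$ if its expected total loss exceeds that of the omniscient daily optimum with $R$ officers by at most $C$ offenses for each user who ever appears. The number $C$ may not depend on the horizon or on the number of users. Throughout, users best respond myopically, and a patrol prevents the offenses that it detects.

Section 4 treats users who are tied to one location, as in [1]. With $s\ge1$ extra officers, a randomized variant of the greedy algorithm runs in polynomial time and has learning cost $O(\frac ns\log\frac{2n}s)$ (Theorem 2). When $R\ge1$ and $R+s\le n/5$, every policy has learning cost $\Omega(n/s)$, which is infinite for $s=0$ (Theorem 1). In this range, the cost of ignorance is therefore governed by the number of *extra* officers, whatever the size of the existing force. With two extra officers, citations need not identify anyone (Proposition 1).

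Section 5 lets users choose among locations, as attackers do in classical security games, and places arbitrary constraints on the existing force. We assume location-independent fines, benefit-to-fine ratios at most $D$, and harms of product form. One unconstrained extra officer then gives learning cost $O(n^5\log n\log(2+D))$, with no claim on running time (Theorem 3). With location-dependent fines, no bound in terms of $n$ and $D$ exists (Proposition 2).

These bounds are informative when users stay for a long time. Section 6 allows arbitrary turnover, for users who are tied to locations and have total weight at most one at each. One extra officer then gives total regret $O(n^3\log^2n)$ against every fixed strategy (Theorem 4). Complete proofs are in the appendix.

## 2 Related Literature

The closest work is [1], from which we take the one-day game, the greedy algorithm, and the comparison of $R+1$ officers with $R$. See [3] for background on security games.

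Work on learning in these games often considers one fixed unknown attacker [4, 5]. Balcan et al. [6] allow adversarial sequences drawn from a known finite list of types, and obtain sublinear regret against the best fixed strategy. For general Bayesian Stackelberg games with unknown i.i.d. types, Bollini et al. [7] prove an exponential lower bound when only actions are observed. When type labels are also observed, they obtain $\tilde O(\sqrt T)$ regret, with a factor exponential in the number of leader actions. Patrol allocation has also been studied as a bandit problem with Lipschitz rewards [8] or unknown thresholds [9]. Our model differs from these in its changing population of returning users and in its extra resource. To our knowledge, no earlier guarantee for security games holds against the daily optimum of an unknown changing population and is independent of the horizon.

Against moving benchmarks, regret normally depends on both the horizon $T$ and the total variation $V$. It has order $V^{1/3}T^{2/3}$ in stochastic bandits [10], and about $\sqrt{VT}$ when pricing against a drifting buyer [11]. Our bounds depend on the turnover alone.

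Resource augmentation goes back to Sleator and Tarjan [12]. In online learning, Orton and Falck [13] trade extra plays for lower regret. Bhaskara et al. [14] obtain constant regret against a fixed action by comparing a few actions before each play. Our administrator receives no such advance information.

We borrow several techniques. Exploring an action with probability inversely proportional to its estimated gap is due to Abe and Long [15], and a multiplicative version appears in [16]. Our rounding is a Shapley–Folkman argument [17]. The perturbation in Section 5 adapts a price-rounding idea credited to Nisan in [18]. Section 6 combines the extra resource with known small-loss methods, namely log-barrier mirror descent [19] and the removal of unlikely actions [20, 21].

## 3 Model and Preliminaries

This section repeats the game of [1], in its main case where patrols prevent fraud, and defines the benchmark.

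### 3.1 Parameters of the Repeated Security Game

There is a set $L$ of $n\ge2$ locations. User $i$ has a location, a weight $w_i>0$ equal to the harm of one offense, and a threshold $\tau_i\in(0,1]$. The user offends exactly when the patrol probability at that location is below $\tau_i$. With benefit $d_i$ and fine $k$, the threshold is $d_i/(d_i+k)$. The value $1$ describes a user deterred only by certain detection.

Each user is present during one interval of days. Someone who returns, or whose type changes, counts as a new user. An adversary chooses each day's finite population, knowing the policy and everything that happened on earlier days. We write $W_T$ for the total weight of all users who appear by day $T$, each counted once.

### 3.2 Strategies and Feedback

Let $\Omega_R=\{\sigma\in[0,1]^L:\sum_l\sigma_l\le R\}$. As in [1], budgets may be fractional. On day $t$, an administrator with $s$ extra officers announces a coverage vector $\sigma_t\in\Omega_{R+s}$, and users respond to it. Patrols are then drawn from a lottery with marginals $\sigma_t$.

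At each patrolled location, the offenders are stopped and cited. A citation reveals the user's identity and weight. The administrator observes nothing else. In particular, it does not see thresholds, arrivals, departures, or offenses at unpatrolled locations.

### 3.3 Administrator Objective

Let $f_{t,l}(x)$ be the weight of the users at $l$ on day $t$ whose thresholds exceed $x$. The expected harm at $l$ under coverage $x$ is $c_{t,l}(x)=(1-x)f_{t,l}(x)$, which is non-increasing in $x$. Put
$$F_t(\sigma)=\sum_l c_{t,l}(\sigma_l),\qquad \mathrm{OPT}_t=\min_{\sigma\in\Omega_R}F_t(\sigma).$$
Minimizing $F_t$ is the payoff maximization problem of [1]. We drop the index $t$ when the day is fixed.

**Definition 1** (Learning Cost). A policy has learning cost $C$ if, for every adversary and every $T$,
$$\mathbb E\sum_{t=1}^T\big(F_t(\sigma_t)-\mathrm{OPT}_t\big)\le C\cdot\mathbb E[W_T].$$
We call the left side the *regret*.

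## 4 Payoff Maximization with Unknown Users

We first prove a lower bound (Section 4.1) and then give an algorithm that nearly meets it (Section 4.2). Section 4.3 removes the need for identities.

### 4.1 Necessity of Extra Resources

**Theorem 1** (Lower Bound on the Learning Cost). *Let $R\ge1$, $s\ge0$ and $R+s\le n/5$. Every policy with $R+s$ officers has learning cost at least $n/(640s)$. If $s=0$, no policy has finite learning cost.*

*Proof (Sketch).* Half of the locations hold a heavy user who occasionally leaves in silence. The other half hold light users on whom spare coverage is always useful. The policy must either expose heavy users in order to check on them or keep guarding vacant locations. Both options cost more than the extra officers earn. See Appendix A.1. ∎

### 4.2 Greedy Algorithm with Probing

Let $1\le s\le n$, and set
$$K=\lceil 32n/s\rceil,\quad \delta=1/K,\quad X=\{\delta,2\delta,\dots,1\},\quad H=\sum_{j=1}^K\frac1j,\quad B=R+\frac s4.$$
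The elements of $X$ are *levels*. Note that $\sum_{x\in X}1/x=KH$.

The administrator keeps a file of cited users, initially empty. For user $i$ it stores the location, the weight, and the highest level $y_i$ at which $i$ has been cited. Let $\hat f_l(x)$ be the weight on file at $l$ with $y_i\ge x$, and let $\hat c_l(x)=(1-x)\hat f_l(x)$.

For a multiplier $\lambda>0$, define the value $\varphi_l$ and the *gap* $g_l$ by
$$\varphi_l=\min_{x\in X}\big(\hat c_l(x)+\lambda x\big),\qquad g_l(x)=\hat c_l(x)+\lambda x-\varphi_l.$$
A level with zero gap is *greedy*. Applied to the estimated losses, the slope-ordered greedy algorithm of [1] reaches such a level after taking every segment steeper than $\lambda$.

A *probing distribution* $\pi_l$ proposes level $x$ with probability $\delta/(Hx)$ and accepts it with probability $\lambda\delta/(g_l(x)+\lambda\delta)$. On rejection it uses a greedy level, or any mixture of greedy levels. Thus
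$$x\,\pi_l(x)\ \ge\ \frac1{KH}\cdot\frac{\lambda\delta}{g_l(x)+\lambda\delta}.\tag{1}$$

**Algorithm 1** (Greedy with Probing). On each day:

1. Let $z_l$ be the lowest level with $\hat c_l(z_l)=0$. If $\sum_lz_l\le R+s$, announce $z$ and go to Step 4.
2. Find $\lambda>0$ and probing distributions whose means sum to a number in $[B-\delta,B]$.
3. Write $(\pi_l)_l$ as a mixture of profiles with the same total mean, in each of which all levels are deterministic except for at most one *split* location with two levels. Draw a profile, and draw levels $(x_l)_l$ from it. If their sum exceeds $R+s$, lower the split location to the highest level that fits. Announce the result $\sigma$.
4. At each patrolled location $l$, record the citations. Delete every user on file there who has $y_i\ge\sigma_l$ and was not cited.

**Theorem 2** (Resource Augmentation Guarantee without Information). *For every $R\ge0$ and $1\le s\le n$, Algorithm 1 uses at most $R+s$ officers on each day and has learning cost*
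$$3KH=O\Big(\frac ns\log\frac{2n}{s}\Big).$$
*For rational data, its daily running time is polynomial in $n$ and the encoding length of the file and budgets.*

*Proof (Sketch).* The file can err in two ways. First, it can miss a user who offends at level $x$. On each day that this matters, the error is corrected with probability $x$, so such errors cost $\sum_x1/x=KH$ offenses per user.

Second, the file can contain users who have left. Suppose that their records make a location look worse than it is by $r$, after pricing coverage at $\lambda$. Since true losses are monotone, the file then overstates the loss at about $r/(\lambda\delta)$ consecutive levels, each time by at least the gap plus $\lambda\delta$. This cancels the denominator in (1), so stale weight is deleted at rate about $r/(KH)$, however large the gaps are. Meanwhile, probing costs only $\lambda\delta$ per location, which the extra budget covers. See Appendix A.2. ∎

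For a population that never changes, Theorem 2 bounds the total regret uniformly over all horizons. The algorithm does not need to know the horizon or the rate of turnover.

### 4.3 Anonymous Citations

Suppose that a patrol at level $x$ reveals only the total offending weight $f_l(x)$. In place of the file, keep a table $\hat f_l:X\to[0,\infty)$, initially zero. After a patrol at level $x$, subtract $(\hat f_l(x)-f_l(x))^+$ from every entry, stopping at zero, and then set $\hat f_l(x)=f_l(x)$.

**Proposition 1** (Guarantee with Anonymous Citations). *For $2\le s\le n$, Algorithm 1 with this update in Step 4 has learning cost $3KH$.*

The proof is in Appendix A.3.

## 5 Payoff Maximization with Mobile Users

We now let users choose where to offend. The loss is then neither separable across locations nor monotone in coverage.

### 5.1 Model with Displacement and Additional Constraints

User $i$ has an unknown fine $k_i>0$ and unknown benefits $d_{il}\in[0,Dk_i]$, where $D$ is known. Offending at $l$ gives utility $(1-\sigma_l)d_{il}-\sigma_lk_i$. Abstaining, which we call option $0$, gives utility zero. Each user picks a best option and breaks ties by a fixed personal order.

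An offense at $l$ causes expected harm $w_ih_l(1-\sigma_l)$, where the factors $h_l\in[0,1]$ are known. The loss $F_t$ is the sum of these harms. Feedback is as in Section 3.2.

The existing force can implement the coverage vectors in an arbitrary nonempty set $\mathcal P\subseteq[0,1]^L$, which may encode a budget, quotas, or patrol routes. The benchmark is $\mathrm{OPT}_t=\inf_{\sigma\in\mathcal P}F_t(\sigma)$, with ties broken in the benchmark's favor. Our administrator has this force and one extra officer, who can be sent to any one location.

### 5.2 No Guarantee under Location-Dependent Fines

The assumption that a user faces the same fine everywhere cannot simply be dropped.

**Proposition 2** (Location-Dependent Fines). *Let fines depend on the location. For each integer $N\ge2$ there is a game with $n=9$, $\mathcal P=\Omega_2$, fines in $\{1,N^{-2}\}$ and benefit-to-fine ratios at most one, in which every policy with three officers has regret at least $N/16-1/4$ on some sequence with $W_T\le5$.*

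In this game, additional coverage drives an offender to more harmful locations. The extra officer is thus nearly useless and cannot pay for any checking. See Appendix A.4.

### 5.3 Algorithm and Guarantee under a Common Fine

A common fine turns the user's problem into that of a unit-demand buyer. Define *prices* $q_l=-\ln(1-\sigma_l)$ and *values* $v_{il}=\ln(1+d_{il}/k_i)$, with $q_0=v_{i0}=0$. The utility of option $m$ is $k_i(e^{v_{im}-q_m}-1)$, so the user maximizes $v_{im}-q_m$. The harm per unit weight is $\chi_l(q)=h_le^{-q_l}$, with $\chi_0=0$. Set
$$a=\frac1{2n},\quad \eta=\frac an,\quad J=\Big\lfloor\frac{\ln(1+D)}\eta\Big\rfloor+1,\quad M=\lceil2n\ln(2n)\rceil,\quad \kappa=\frac a{2nJ}.$$

**Actions.** Take $\sigma\in\mathcal P$ with prices $p$, and order the locations by non-decreasing $\chi_l(p)$. Give the $j$-th location $l$ the increment $\Delta_l\in[a+(j-1)\eta,\,a+j\eta)$ that makes $p_l+\Delta_l$ a multiple of $\eta$. If $p_l=\infty$, any increment in this interval will do.

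Independently of the existing force, send the extra officer to $l$ with probability $1-e^{-\Delta_l}<1/n$. This produces prices $p+\Delta$. Nobody offends at a price of $J\eta$ or more, so we record all such prices as $J\eta$. The resulting vectors form a finite set $\mathcal A\subseteq\{\eta,\dots,J\eta\}^L$ of *actions*. Fix one implementation of each.

**Records.** For each cited user $i$, location $l$ and option $m\ne l$, let $b^i_{lm}$ be the largest value of $q_l-q_m$ at which $i$ has been cited at $l$, or $-\infty$ if there is none. Option $m$ is *ruled out* for $i$ at $q$ if $q_l-q_m\le b^i_{lm}$ for some location $l\ne m$.

Let $\hat\chi_i(q)$ be the least $\chi_m(q)$ among options that are not ruled out. It is zero for users not on file. Put $\hat F(q)=\sum_iw_i\hat\chi_i(q)$.

**Algorithm 2** (Probing with Mobile Users). In each round:

1. Let $q^0$ minimize $\hat F$ over $\mathcal A$. For each pair $(l,j)$, let $q^{l,j}$ minimize $\hat F$ among the actions with $q_l=j\eta$, if there are any.
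2. Choose each $q^{l,j}$ with probability $\kappa\hat F(q^0)/\hat F(q^{l,j})$, taken to be zero if $\hat F(q^0)=0$. With the remaining probability choose $q^0$.
3. Play the chosen action $q$ in blocks of $M$ days, with independent patrol draws. Stop after the first block by whose end every location has been patrolled in this round.
4. Record the citations. Delete each user on file who was not cited in this round although option $0$ was ruled out for that user at $q$.

**Theorem 3** (Resource Augmentation Guarantee with Mobile Users). *In the model of Section 5.1, for every $\mathcal P$, Algorithm 2 uses one extra officer and has learning cost*
$$27Mn^2J=O\big(n^5\log n\,\log(2+D)\big).$$

*Proof (Sketch).* The increments are larger at more harmful locations, so they displace users only toward less harmful ones. They also reduce all harm by a factor $e^{-a}$, which pays for Step 2. Although $\mathcal A$ may be exponentially large, one coordinate always suffices to certify that a recorded user should offend. Hence the at most $nJ$ actions $q^{l,j}$ expose every stale record that makes any action look bad. See Appendix A.5. ∎

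We do not claim that the minimizations in Step 1 can be done efficiently.

## 6 Extension: Users Who Do Not Return

If the population changes completely every day, then $W_T$ grows linearly and the preceding bounds say little. One extra officer still removes the dependence on the horizon when the benchmark is a fixed strategy. For i.i.d. populations, such benchmarks include the optimal Bayesian strategy.

**Theorem 4** (Bounded Regret under Arbitrary Turnover). *In the model of Section 3, suppose that the weight at each location on each day is at most one. There is a policy with $R+1$ officers, using only anonymous citations, such that for all $T$ and all $\sigma\in\Omega_R$,*
$$\mathbb E\sum_{t=1}^T\big(F_t(\sigma_t)-F_t(\sigma)\big)\le O(n^3\log^2n).$$

The extra officer reduces the benchmark's loss by a factor $1-1/(2n)$, which absorbs the multiplicative error of a small-loss bandit algorithm. See Appendix A.6.

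## 7 Conclusion and Future Work

In the security game of [1], one extra officer replaces knowledge of the users, up to a one-time cost per user that we determined within a logarithmic factor when officers are scarce. Under the assumptions of Section 5.1, a polynomial cost survives displacement and arbitrary constraints on the existing force.

The result does not carry over to revenue. Maximizing fines from a single unknown user is a posted-price problem with weaker feedback. Its regret is unbounded for any number of officers, by the $\Omega(\log\log T)$ lower bound for selling to a buyer with a fixed unknown value [22].

Three questions remain open. Is the logarithm in Theorem 2 necessary? What is the right power of $n$ in Theorem 3? What can be guaranteed when patient users offend strategically in order to influence their records?

## A Proofs

### A.1 Proof of Theorem 1

**Case (i): $s>R/8$.** Place one permanent user of weight and threshold one at a uniformly random location. Then $\mathrm{OPT}_t=0$. Let $T=\lfloor n/(2(R+s))\rfloor$.

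Until that location is patrolled, the policy acts as it does on the empty population, where it patrols at most $n/2$ locations in expectation during $T$ days. With probability at least $1/2$, the user's location is therefore never patrolled. The regret is the expected number of unpatrolled days there, which is at least $T/2\ge n/(8(R+s))\ge n/(72s)$.

**Case (ii): $0<s\le R/8$.** Let $m=\lfloor n/2\rfloor\ge2n/5$, $\tau=R/m\le1/2$ and $p=4s/R\le1/2$. Choose an integer $T_0\ge1/\tau$ so large that $\lambda=1/(16p\tau^2T_0)\le1/2$. Divide time into epochs of $T_0$ days.

Call $m$ of the locations *heavy*. In each epoch, each heavy location is independently vacant with probability $p$. Otherwise it holds one user of weight one and threshold $\tau$, who is the same user as before if the location was occupied in the previous epoch. Each of the other $n-m\ge R$ locations permanently holds a user of weight $\lambda$ and threshold one.

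The benchmark can give coverage $\tau$ to each occupied heavy location and spend the rest on the light ones, where each unit saves $\lambda$. The policy can spend at most $R+s-\sum_{l\text{ heavy}}\sigma_l$ on the light ones. Hence
$$F_t(\sigma)-\mathrm{OPT}_t\ge\sum_{l\text{ heavy}}e_l-\lambda s,\qquad e_l=c_l(\sigma_l)+\lambda\sigma_l-\lambda\tau\mathbf 1[l\text{ occupied}].$$
We always have $e_l\ge0$. If $l$ is occupied and $\sigma_l<\tau$, then $e_l\ge1-\tau-\lambda\tau\ge1/4$. If $l$ is vacant and $\sigma_l\ge\tau$, then $e_l\ge\lambda\tau$.

Fix a heavy location and an epoch. A day is *revealing* if $\sigma_l<\tau$ and $l$ is patrolled. The runs with $l$ occupied and with $l$ vacant can be coupled to agree up to the feedback of the first revealing day. Let $Z$ be the expected number of days of the epoch with $\sigma_l<\tau$, counted up to and including that day, or to the end of the epoch if there is none. A revealing day occurs with probability at most $\tau Z$.

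- If $Z\ge1/(4\tau)$, the occupied run contributes at least $(1-p)Z/4\ge1/(32\tau)$ to the expected sum of $e_l$.
- Otherwise, the vacant run has at least $3T_0/4-Z\ge T_0/2$ days with $\sigma_l\ge\tau$ in expectation. It contributes at least $p\lambda\tau T_0/2=1/(32\tau)$.

The regret per epoch is thus at least $m/(32\tau)-\lambda sT_0=m/(64\tau)$. In each epoch after the first, the expected arriving weight is at most $pm$. Letting the number of epochs grow gives
$$C\ge\frac1{64\tau p}=\frac m{256s}\ge\frac n{640s}.$$

Case (ii) used the budget restriction only through $R\le n/5$. A policy with no extra officers is feasible for every small $s>0$, so it has no finite learning cost. ∎

### A.2 Proof of Theorem 2

We use three lemmas. Each concerns one day on which Step 2 is reached, conditional on the past and on that day's population. Since $\hat c_l(1)=0$, we always have $\varphi_l\le\lambda$.

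**Lemma 1** (Implementation). *Steps 2 and 3 can be carried out, in polynomial time for rational data.*

**Lemma 2** (Cost of Probing and Rounding). *The announced vector lies in $\Omega_{R+s}$, satisfies $x_l/2\le\sigma_l\le x_l$, and has*
$$\mathbb E\sum_l\hat c_l(\sigma_l)\le\sum_l\varphi_l-\lambda(R+2n\delta).$$
*If $s\ge2$, then $\sigma=x$, and these claims hold even when the $\hat f_l$ are not monotone.*

**Lemma 3** (Detection of Stale Records). *Let $G_l\ge(\hat f_l-f_l)^+$ on $X$. For every $x^*\in X$,*
$$\varphi_l\le c_l(x^*)+\lambda x^*+\lambda\delta+KH\cdot\mathbb E[x_lG_l(x_l)].$$

#### A.2.1 Proof of Lemma 1

As $\lambda\to0$, the unique greedy level is eventually $z_l$, and the acceptance probabilities of lower levels tend to zero. The total mean is then at least $\sum_lz_l-o(1)>B$.

As $\lambda\to\infty$, the unique greedy level is eventually $\delta$, and the acceptance probability of $x$ tends to $\delta/x$. The limit of each mean is at most $\delta+\sum_x\frac\delta{Hx}\cdot\frac\delta x\cdot x=2\delta$, and $2n\delta<B-\delta$.

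The gaps are continuous in $\lambda$. The total mean is therefore continuous except at the at most $nK$ multipliers where a greedy level changes. At those multipliers, mixing the greedy levels fills the jump. So a suitable $\lambda$ exists.

Between jumps, an acceptance probability has the form $\delta/(A/\lambda+A')$, with $|A'|\le1$ and denominator at least $\delta$. It is thus $(K+1)$-Lipschitz in $\ln\lambda$. The two limits above are approached closely enough at multipliers of polynomial encoding length. Checking the jumps and then bisecting finds $\lambda$ in polynomial time.

The tuples of distributions with a given total mean form a polytope defined by nonnegativity and $n+1$ equations. A vertex has at most $n+1$ positive coordinates, with at least one for each location. Vertices are therefore profiles of the required kind, and Carathéodory's theorem gives the decomposition in polynomial time. ∎

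#### A.2.2 Proof of Lemma 2

Level $x_l$ has distribution $\pi_l$. Each proposal is accepted with probability $\lambda\delta/(g_l+\lambda\delta)$, and rejection gives gap zero. Hence $\mathbb E\,g_l(x_l)\le\lambda\delta$, and
$$\mathbb E\sum_l\hat c_l(x_l)\le\sum_l\varphi_l-\lambda(B-\delta)+n\lambda\delta.\tag{2}$$

Consider a profile whose split location $l$ has levels $u<v$, with probability $\alpha$ on $v$. Drawing $u$ gives a total of at most $B$. Drawing $v$ gives a total of at most $B+(1-\alpha)(v-u)$. An overflow therefore requires $(1-\alpha)(v-u)>3s/4$. This is impossible for $s\ge2$, and it always implies $\alpha<1/4$.

The other locations use at most $B$, so the replacement level $v'$ satisfies $v'\ge u$ and $v'>3/4-\delta\ge v/2$. We have $\hat c_l(u)=g_l(u)+\varphi_l-\lambda u\le g_l(u)+\lambda(1-u)$. Since $\hat f_l$ is non-increasing,
$$\hat c_l(v')\le\frac{1-v'}{1-u}\,\hat c_l(u)\le g_l(u)+\lambda\Big(\frac14+\delta\Big).$$
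In this profile, lowering adds expected estimated loss at most
$$\alpha\,\hat c_l(v')\le(1-\alpha)g_l(u)+\lambda\Big(\frac1{16}+\frac\delta4\Big).$$
Averaged over profiles, the term $(1-\alpha)g_l(u)$ is at most the total expected gap, which is at most $n\lambda\delta$. Adding this to (2) proves the lemma, because
$$4n\delta+\frac{5\delta}4+\frac1{16}\le\frac s8+\frac{5s}{128}+\frac s{16}<\frac s4=B-R.\qquad∎$$

#### A.2.3 Proof of Lemma 3

Let $r=\varphi_l-c_l(x^*)-\lambda x^*$. We may assume $r>\lambda\delta$. Let $N=\lfloor r/(\lambda\delta)\rfloor$, and consider $x=x^*+j\delta$ for $0\le j<N$. These are levels, since $x\le x^*+r/\lambda\le\varphi_l/\lambda\le1$. As $c_l(x)\le c_l(x^*)$,
$$G_l(x)\ge\hat c_l(x)-c_l(x)\ge g_l(x)+\varphi_l-\lambda x-c_l(x^*)=g_l(x)+r-j\lambda\delta\ge g_l(x)+\lambda\delta.$$
By (1), each of these levels contributes at least $\lambda\delta/(KH)$ to $\mathbb E[x_lG_l(x_l)]$. The lemma follows from $N\lambda\delta\ge r-\lambda\delta$. ∎

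#### A.2.4 Completing the Proof of Theorem 2

Round the day's optimal vector up to levels $x_l^*$. Then $\sum_lx_l^*\le R+n\delta$ and $\sum_lc_l(x_l^*)\le\mathrm{OPT}_t$. Lemmas 2 and 3 give
$$\mathbb E\sum_l\hat c_l(\sigma_l)\le\mathrm{OPT}_t+KH\sum_l\mathbb E[x_lG_l(x_l)].\tag{3}$$
With $x=\sigma=z$, this also holds when Step 1 announces $z$, since the left side is then zero.

*Stale records.* A present user with $y_i\ge x$ offends at level $x$. So Step 4 deletes only users who have left, and it deletes each at most once. Let $G_l(x)$ be the weight of departed users on file at $l$ with $y_i\ge x$. Then $G_l\ge(\hat f_l-f_l)^+$.

Since $G_l$ is non-increasing, Lemma 2 gives $x_lG_l(x_l)\le2\sigma_lG_l(\sigma_l)$. Given $\sigma$, the quantity $\sigma_lG_l(\sigma_l)$ is exactly the expected weight deleted at $l$. Summed over days, the last term of (3) is therefore at most $2KH\,\mathbb E[W_T]$ in expectation.

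*Missing records.* Say that a user is *missed at level $x$* on a day when the user offends under coverage $x$ and has no record with $y_i\ge x$. The true loss exceeds $\sum_l\hat c_l(\sigma_l)$ by at most the missed weight.

A user missed at level $x$ is cited with probability $x$, and is then never missed at that level again. So $x$ times the expected total weight missed at level $x$ is at most $\mathbb E[W_T]$. Summing over levels bounds the expected missed weight by $KH\,\mathbb E[W_T]$.

The two contributions add up to $3KH\,\mathbb E[W_T]$. ∎

### A.3 Proof of Proposition 1

Lemmas 1 and 3 do not use monotonicity of $\hat f_l$, and neither does Lemma 2 when $s\ge2$. So (3) holds with $x=\sigma$ and $G_l=(\hat f_l-f_l)^+$. Let $S$ be the sum of the corrections $G_l(\sigma_l)$ over all patrols. Summed over days, the last term of (3) has expectation $KH\,\mathbb E[S]$.

The potential $\max_xG_l(x)$ starts at zero. It rises only through departures, and by at most the departing weight. A correction of size $\mu$ lowers it by at least $\mu$. Hence $S\le W_T$.

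Next consider the potential $\sum_{x\in X}(f_l(x)-\hat f_l(x))^+/x$, which is zero before anyone arrives. It rises by at most $KH$ per unit of arriving weight or of correction. Its total rise over all locations is thus at most $2KH\,W_T$.

If the table underestimates at the announced level $x$, then with probability $x$ a patrol lowers this potential by $(f_l(x)-\hat f_l(x))/x$. The expected sum of underestimates at announced levels is therefore at most $2KH\,\mathbb E[W_T]$. Adding $KH\,\mathbb E[S]$ completes the proof. ∎

### A.4 Proof of Proposition 2

Let $\varepsilon=N^{-2}$. Locations 1 and 2 have fine one and harm factors $1/4$ and $1/2$. The seven other locations have fine $\varepsilon$ and harm factor one. There are two users:

- User $A$ is permanent, has weight one, and has benefit equal to the fine at every location.
- User $A'$ has weight four, benefit one at location 1 and zero elsewhere, and abstains when indifferent.

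With three officers, one of the seven locations has coverage at most $3/7$. So $A$ always offends with positive utility, at a location with coverage below $1/2$. The policy's loss is thus at least $1/8$, and at least $1/4$ when $\sigma_1\ge1/2$. Call a day *open* if $\sigma_1<1/2$. On an open day with $A'$ present, the loss is at least $1/2$.

With $A'$ present, $(\sigma_1,\sigma_2)=(1,\frac{1-\varepsilon}2)$ shows that $\mathrm{OPT}_t\le(1+\varepsilon)/4$. With $A'$ absent, exchanging the two coordinates shows that $\mathrm{OPT}_t\le(1+\varepsilon)/8$.

Run the policy for $N^2$ days with both users present. If it has more than $N/2$ open days in expectation, its regret is at least $N/8-1/4$.

Otherwise, one of the $N$ consecutive blocks of $N$ days contains no open day with probability at least $1/2$. Let $A'$ leave just before that block, and end the game with the block. The two runs agree until an open day occurs in the block. The regret is therefore at least $\frac12\cdot\frac N8-\frac{\varepsilon N^2}4=N/16-1/4$. ∎

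### A.5 Proof of Theorem 3

Let all users leave after day $T$, and consider the complete rounds that begin by day $T$. This changes neither the regret nor $W_T$.

Under any action, a location is unpatrolled on a given day with probability at most $e^{-a}$. A block therefore misses some location with probability at most $ne^{-aM}\le1/2$. Given the action, the length $N$ of a round has expectation between $M$ and $2M$. From any day within a round, the expected remaining length is at most $3M$. Within a round, $\hat F$ refers to the file at its start.

We use three lemmas.

**Lemma 4** (Safe Displacement). *For every day $t$, some $q^*\in\mathcal A$ has $F_t(q^*)\le e^{-a}\mathrm{OPT}_t$.*

**Lemma 5** (Optimism of Records). *A user's actual choice is never ruled out, and only departed users are deleted. There are at most $2n^2J+2$ rounds in which user $i$ is present on some day and the harm per unit weight of that user's choice exceeds $\hat\chi_i(q)$.*

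**Lemma 6** (Cost of One Round). *Let a round start on day $t$, and let $Y$ be the weight deleted in it. Conditional on the past and on the population of day $t$,*
$$\mathbb E[N\hat F(q)]\le\mathbb E[N]\,\mathrm{OPT}_t+\frac{3M}\kappa\,\mathbb E[Y].$$

#### A.5.1 Proof of Lemma 4

Take $\sigma\in\mathcal P$ with prices $p$, and take any best response of a user to $p$. If it is to abstain, the user strictly prefers to abstain at $p+\Delta$.

Suppose it is location $l$. Every location later in the order receives a strictly larger increment, and so becomes strictly worse than $l$. At $p+\Delta$, the user thus abstains or chooses a location $m$ no later than $l$. In the latter case,
$$\chi_m(p+\Delta)\le e^{-a}\chi_m(p)\le e^{-a}\chi_l(p).$$
Recording large prices as $J\eta$ changes no choice or harm. So the action obtained from $\sigma$ has loss at most $e^{-a}F_t(\sigma)$. Since $\mathcal A$ is finite, we may pass to the infimum over $\sigma$. ∎

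#### A.5.2 Proof of Lemma 5

A user who chose $l$ over $m$ at price difference $q_l-q_m=b$ also prefers $l$ to $m$ at every difference at most $b$. At equality this follows from the fixed tie-breaking order. Hence the actual choice is never ruled out.

If option $0$ is ruled out, the user offends at the same location on every day of the round on which the user is present. That location is patrolled during the round. A user on file who is not cited must therefore have left.

Now suppose that user $i$ chooses $l$ and $\chi_l(q)>\hat\chi_i(q)$. Then $l$ is a location, and some option $m\ne l$ is not ruled out, so $q_l-q_m>b^i_{lm}$. If the user is present throughout the round, a citation strictly increases $b^i_{lm}$. There are $n^2$ pairs $(l,m)$, each with at most $2J$ possible finite values. At most two further rounds contain the user for only part of their length. ∎

#### A.5.3 Proof of Lemma 6

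Let $V=\hat F(q^0)$. If $V=0$, the left side is zero, so assume $V>0$. Each of the at most $nJ$ actions $q^{l,j}$ contributes at most $2M\kappa V$ to the left side. Since $\mathbb E[N]\ge M$,
$$\mathbb E[N\hat F(q)]\le\mathbb E[N]\,V+2MnJ\kappa V\le(1+a)\,\mathbb E[N]\,V.\tag{4}$$

Take $q^*$ from Lemma 4. Let $G$ be the weight of departed users on file for whom option $0$ is ruled out at $q^*$. Other departed users contribute nothing to $\hat F(q^*)$, so Lemma 5 gives $\hat F(q^*)\le F_t(q^*)+G$. With $\rho=V/\hat F(q^*)\le1$, we obtain
$$V=\rho\hat F(q^*)\le e^{-a}\mathrm{OPT}_t+\rho G.\tag{5}$$

Each user counted in $G$ has a location $l$ with $q_l^*\le b^i_{l0}$. Write $q^*_l=j\eta$. Then $\hat F(q^{l,j})\le\hat F(q^*)$, so $q^{l,j}$ is chosen with probability at least $\kappa\rho$. Option $0$ is also ruled out for this user at $q^{l,j}$, so that choice deletes the user. Hence $\mathbb E[Y]\ge\kappa\rho G$.

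Combining this with (4) and (5) proves the lemma, since $(1+a)e^{-a}\le1$ and $(1+a)\mathbb E[N]\le3M$. ∎

#### A.5.4 Completing the Proof of Theorem 3

Summing Lemma 6 over rounds gives a charge of $3M/\kappa=12Mn^2J$ per unit weight, since each user is deleted at most once. Two further charges remain.

First, the true loss may exceed $\hat F(q)$. User $i$ contributes at most $w_i$ per day to this excess, and only in the rounds counted in Lemma 5. Whether a round is counted is determined by the user's first day in it, before that day's patrols are drawn. At most $3M$ days then remain in expectation. This gives a charge of $3M(2n^2J+2)$ per unit weight.

Second, the optimum may fall during a round. Arrivals cannot lower it, and the departure of user $i$ lowers it by at most $w_i$ on each remaining day. This gives a charge of $3M$ per unit weight.

The three charges sum to $18Mn^2J+9M\le27Mn^2J$. ∎

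### A.6 Proof of Theorem 4

In this proof let $K=2n$ and $\delta=1/K$, define $X$ and $H$ as before, and put $\beta=\delta/3$. An *action* is a vector in $X^L\cap\Omega_{R+1}$. Given $\sigma\in\Omega_R$, the action
$$a_l^*=\min\{1,\ \delta(\lfloor\sigma_l/\delta\rfloor+2)\}$$
has $a_l^*\ge\min\{1,\sigma_l+\delta\}$. Hence $F_t(a^*)\le(1-3\beta)F_t(\sigma)$ on every day.

Identify each action with its indicator vector on the $d\le nK$ pairs $e=(l,x)$ that some action uses. Write $x_e=x$ and $c_{t,e}=c_{t,l}(x)\le1$. Let $Q$ be the convex hull of the actions, and put
$$\psi(z)=\sum_e\frac{\ln(1/z_e)}{\beta x_e},\qquad\theta=\frac\beta{d+1},\qquad\gamma=\beta\theta.$$

**Policy.** Start at the minimizer $z_1$ of $\psi$ over $Q$. On day $t$, write $z_t$ as a mixture of at most $d+1$ actions. Discard those with probability below $\theta$, renormalize, and draw an action.

Set $y_{t,e}=c_{t,e}/(x_ez_{t,e})$ if $e$ is used and its location is patrolled, and $y_{t,e}=0$ otherwise. Let $z_{t+1}$ minimize $\langle z,y_t\rangle+D_\psi(z,z_t)$ over $Q$, where $D_\psi$ is the Bregman divergence.

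**Analysis.** For every positive $u\in Q$, the standard mirror descent inequality gives
$$\sum_t\langle z_t-u,y_t\rangle\le\psi(u)-\psi(z_1)+\sum_t\max_{z>0}\big[\langle z_t-z,y_t\rangle-D_\psi(z,z_t)\big].$$
With $b=\beta x_ez_{t,e}y_{t,e}$, coordinate $e$ contributes $(b-\ln(1+b))/(\beta x_e)\le\beta x_ez_{t,e}^2y_{t,e}^2$ to the maximum.

Let $\pi_{t,e}$ be the probability that $e$ is used, and let $\Lambda_t=\sum_e\pi_{t,e}c_{t,e}$ be the day's expected loss. Then $\pi_{t,e}\le z_{t,e}/(1-\beta)$, and $\pi_{t,e}>0$ implies $z_{t,e}\ge\theta$. Conditional on the past and the day's population, $\mathbb E\,y_{t,e}=\pi_{t,e}c_{t,e}/z_{t,e}$. Therefore
$$\mathbb E\langle z_t,y_t\rangle=\Lambda_t,\qquad\mathbb E\sum_e\beta x_ez_{t,e}^2y_{t,e}^2=\beta\sum_e\pi_{t,e}c_{t,e}^2\le\beta\Lambda_t.$$

Averaging one action for each pair gives $\bar z\in Q$ with all coordinates in $[1/d,1]$. Take $u=(1-\gamma)a^*+\gamma\bar z$. Then
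$$\mathbb E\langle u,y_t\rangle\le\frac{F_t(a^*)}{1-\beta}+\frac\gamma\theta\Lambda_t,\qquad\psi(u)\le\frac{nKH}\beta\ln\frac d\gamma.$$
Since $\psi(z_1)\ge0$, these bounds combine to give
$$(1-2\beta)\,\mathbb E\sum_t\Lambda_t\le\frac{1-3\beta}{1-\beta}\,\mathbb E\sum_tF_t(\sigma)+\frac{nKH}\beta\ln\frac d\gamma.$$
Finally, $(1-2\beta)(1-\beta)\ge1-3\beta$. Dividing by $1-2\beta$ bounds the regret against $\sigma$ by $O(nK^2H\ln(d/\gamma))=O(n^3\log^2n)$. ∎
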